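\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,semicolon]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\1}{\mathbf 1}
\newcommand{\E}{\mathbf E}
\newcommand{\A}{\mathscr A}

\title{Reaching a Financial Goal with Deferred Term Insurance\\ under Age-Dependent Mortality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the probability that wealth plus death benefit reaches a goal $f$ when life insurance is available only in an $m$-year deferred $n$-year window. The force of interest is $r>0$, and the net consumption rate is a constant $c\ge0$. In the deterministic framework, we assume a continuous non-decreasing force of mortality and a continuously paid premium with a non-negative proportional loading. We prove that it is optimal to insure the shortfall on at most two time intervals, and that two can be necessary. One interval suffices if the window has no end, or if the lifetime density $g$ makes $e^{rt}g(t)$ unimodal, as every log-concave density does. For these mortality laws, this solves the time-dependent problem of Bayraktar, Promislow and Young. In the stochastic framework, with an unbounded lifetime, a continuous positive force of mortality and unconstrained risky investment, we obtain the maximum probability from an obstacle problem. We construct an optimal strategy if $c\le rf$ or if insurance is always available. In the remaining case we obtain the value as a limit. The results correct and extend the constant-mortality life insurance formulas of Li and Zhang.
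\end{abstract}

\section{Introduction}\label{S1}

A family that saves for a bequest usually has a figure in mind and wants to know how likely it is to be met. Life insurance supplies the missing amount if death comes early, but every premium slows the growth of the savings. The timing of the cover is therefore a central part of the financial plan.

One line of research, which goes back to \citet{Merton} and \citet{Richard}, chooses investment and insurance by expected utility. Another takes a probability as the criterion, as in \citet{Browne} for a goal with a deadline and \citet{Young} for lifetime ruin. \citet{BPY14} maximized the probability of reaching a bequest goal with life insurance and a riskless asset. A risky asset and consumption were treated by \citet{BY16} without insurance and by \citet{BPY16} with insurance. \citet{LY} added ambiguity. Recently, \citet{CCP} studied competing goals with a fixed and a random deadline, without insurance. In these bequest and random-deadline models, the reference hazard rate is constant.

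Much less is known when the problem depends on time. \citet{BPY15} allowed an age-dependent force of mortality $\lambda(t)$, with no risky asset, no consumption and insurance available at all ages. They solved special cases, such as $\lambda\le r$ and $r=0$, and left the general problem open. For a gamma lifetime, their Example~2.2 suggests that it might be optimal to insure for a while and then wait. \citet{LZ} kept $\lambda$ constant and introduced a different dependence on time: the benefit is paid only if death occurs between $m$ and $m+n$. They proposed formulas in a deterministic framework and, for $m=0$, in a stochastic one. They left open large consumption rates and deferral in the presence of consumption. Their formulas use time-independent values weighted by probabilities such as $e^{-\lambda m}-e^{-\lambda(m+n)}$, and they are not correct as stated; see Remarks \ref{R1}, \ref{R2} and \ref{R3}.

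This paper treats the window and age-dependent mortality together. Section~\ref{S2} is deterministic. After solving the single-premium problem, we prove the main result, Theorem~\ref{T1}. For every continuous non-decreasing $\lambda$, every non-negative proportional loading and every constant consumption rate $c\ge0$, at most two periods of cover are needed. One is enough for the exponential, Gompertz and De Moivre laws, and for gamma and Weibull laws with shape at least one. Thus a single period of deferred term cover is optimal among all measurable strategies, and the maximum probability is an explicit finite-dimensional maximum. In the setting of \citet{BPY15}, with any such $\lambda$, one waits until a fixed age and then insures until death or ruin, so interrupting the cover never helps. Section~\ref{S3} adds a risky asset and noisy income, for unbounded lifetimes and non-negative net consumption. Theorem~\ref{T2} gives the safe level and the maximum probability for every window. It gives an optimal strategy when $c\le rf$ or when insurance is always available. Section~\ref{S4} concludes, and the Appendix shows that two periods can be necessary.

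The key step in Section~\ref{S2} shows that a gap in the cover which passes a second-order test can be removed by a global exchange. Second-order tests on switching times are standard in bang-bang control \citep{ASZ}, and comparison with an exponential law is standard in reliability theory \citep{BP}. Section~\ref{S3} builds on the Legendre transform method of \citet{BY07} and \citet{BPY16}. The controlled discount rate used there follows an idea of \citet{CK}.

\section{Deferred term life insurance under the deterministic framework}\label{S2}

Fix a goal $f>0$ and a force of interest $r>0$. The future lifetime $\delta_d$ has limiting age $\omega\le\infty$. Its force of mortality $\lambda$ is continuous on $[0,\omega)$ and positive on $(0,\omega)$. Put
\[
\Lambda(t)=\int_0^t\lambda,\qquad S=e^{-\Lambda},\qquad g=\lambda S,
\]
where $\Lambda(t)=\infty$ for $t\ge\omega$ and $\Lambda(\omega-)=\infty$. Given $0\le m<\omega$ and $0<n\le\infty$, a benefit is payable only for a death in the window $I=[m,m+n]\cap[0,\omega)$. We call $t$ a \emph{success time} of a strategy if the goal would be met on death at $t$.

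\subsection{Insurance purchased by a single premium}

As in \citet[Section 2.1]{LZ}, a unit of benefit costs $K\in(0,1)$, and
\[
dW=rW\,dt-K\,dD,\qquad W(0-)=w,\quad D(0-)=0.
\]
The benefit $D$ is non-decreasing and right-continuous, and $W\ge0$ is required. Let $\varphi(w)$ be the supremum of $\mathbf P(W(\delta_d)+D(\delta_d)\1_I(\delta_d)\ge f)$.

\begin{proposition}\label{P1}
Let $0<w<f$, $t_0=r^{-1}\ln(f/w)$ and $\Sigma=\{a\in[m,m+n]:Kf\le we^{ra}\le f\}$. For $a\in\Sigma$ put
\[
T(a)=a+\frac1r\ln\frac{(1-K)f}{we^{ra}-Kf}\in[a,\infty].
\]
Then, with $\max\emptyset=0$,
\[
\varphi(w)=\max\Bigl\{S(t_0),\ \max_{a\in\Sigma}\bigl[S(a)-S(m+n)+S\bigl(T(a)\vee(m+n)\bigr)\bigr]\Bigr\}.
\]
It is optimal either never to buy, or to buy $(f-we^{ra})/(1-K)$ once, at a maximizing $a$.
\end{proposition}

\begin{proof}
The two strategies give the stated probabilities. For an arbitrary strategy, let $a$ be the infimum of its success times. If $a\ge t_0$, its success probability is at most $S(t_0)$. Suppose $a<t_0$. Since $W<f$ before $t_0$, we have $a\in I$, and right-continuity gives $W(a)+D(a)\ge f$. Also $W(a)\le we^{ra}-KD(a)$, so
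\[
0\le(1-K)W(a)\le we^{ra}-Kf.
\]
Hence $a\in\Sigma$, and wealth cannot reach $f$ before $T(a)$. All success times therefore lie in $[a,m+n]\cup[T(a),\infty)$.
\end{proof}

\begin{remark}\label{R1}
With no initial benefit, the formula in \citet[Section 2.1]{LZ} is less than $1$ for all $w<(1+K)f$. However, buying nothing succeeds surely when $w\ge f$.
\end{remark}

\subsection{Insurance purchased by a continuously paid premium}

The premium rate per unit of benefit is now $h(t)=\beta\lambda(t)$, where $\beta=1+\theta\ge1$. Premiums are paid while the cover is in force, and consumption net of income is a constant $c\ge0$. A strategy is a Borel function $D\ge0$ that vanishes off $I$, with $hD$ locally integrable on $[0,\omega)$. Wealth and the maximum probability are given by
\[
W'=rW-c-hD,\quad W(0)=w>0,\qquad
\Phi(w)=\sup_D\int_0^{\delta_0\wedge\omega}g(t)\1_{\{W(t)+D(t)\ge f\}}\,dt,
\]
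where $\delta_0=\inf\{t:W(t)\le0\}$ is the time of ruin. For $A\subset I$, let $D^A=\1_A(f-W)^+$ be the strategy that insures the shortfall on $A$.

A \emph{plan} is a triple $(A,\tau,\varepsilon)$ with $\tau\in[0,\omega]$, a Borel set $A\subset I\cap[0,\tau]$, and $\varepsilon\in\{0,1\}$. It prescribes cover on $A$ and wealth $\varepsilon f$ at time $\tau$. With $Y_A(t)=\exp(-rt-\int_0^th\1_A)$, its \emph{reward} and \emph{cost} are
\begin{equation}\label{PC}
P=\int_Ag\,dt+\varepsilon S(\tau),\qquad C=\int_0^\tau(c+fh\1_A)Y_A\,dt+\varepsilon fY_A(\tau).
\end{equation}
Let $\mathcal P_k$ be the class of plans for which $A$ is a union of at most $k$ intervals. We call a function \emph{unimodal} if it is non-decreasing up to some point and non-increasing afterwards. Monotone functions are included.

\begin{theorem}\label{T1}
Suppose that $\lambda$ is non-decreasing. Put $k_0=1$ if $m+n\ge\omega$ or if $e^{rt}g(t)$ is unimodal, and put $k_0=2$ otherwise. For all $w>0$ and $c\ge0$, there is a union $A\subset I$ of at most $k_0$ intervals such that $D^A$ is optimal. More precisely:
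\begin{enumerate}
\item[(1)] If $c<rf$ and $w<f$, then
\begin{equation}\label{main}
\Phi(w)=\max\{P:\ (A,\tau,\varepsilon)\in\mathcal P_{k_0},\ C\le w\},
\end{equation}
and $D^A$ is optimal for every maximizing plan. If $c<rf$ and $w\ge f$, then $\Phi(w)=1$.
\item[(2)] If $c\ge rf$, then $D^I$ is optimal.
\end{enumerate}
There are examples with non-decreasing $\lambda$ and $m+n<\omega$ in which no single interval is optimal.
\end{theorem}

\begin{remark}\label{R2}
(1) Every log-concave density has non-decreasing $\lambda$ and unimodal $e^{rt}g(t)$. So does Makeham's law $\lambda=\lambda_0+\lambda_1e^{\gamma t}$ with $0\le\lambda_0\le r$ and $\lambda_1,\gamma>0$. Indeed, $(\ln(e^{rt}g))'$ has the sign of $-\lambda^2+(r+\gamma)\lambda-\gamma\lambda_0$, which is concave in $\lambda$ and non-negative at $\lambda_0$.

(2) In \citet[Section 2.2]{LZ}, premiums are charged only up to time $m$, although $D$ may be changed at any time. Read literally, this makes the cover free. We use the convention of their Section~4 and of \citet{BPY15}. Under either convention, their claim that $\Phi(w^*)=1$ at a level $w^*<f$ fails for $m>0$, because a sufficiently early death leaves less than $f$.
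\end{remark}

The proof of Theorem~\ref{T1} uses three lemmas. In all of them, $c<rf$ and $\lambda$ is non-decreasing.

\begin{lemma}\label{L1}
Let $0<w<f$. The success probability of any strategy is at most the reward of some plan with $C\le w$. Conversely, if a plan has $C\le w$, then $D^A$ succeeds with probability at least $P$.
\end{lemma}

\begin{proof}
Given a strategy, let $\tau$ be the exit time of $W$ from $(0,f)$, or $\omega$ if there is no exit. Let $\varepsilon=1$ exactly when the exit is at $f$, and let $A$ be the set of success times before $\tau$. Then $A\subset I$, and the success probability is at most $P$. Before $\tau$,
\[
(Y_AW)'=-Y_A(c+hD+h\1_AW)\le-Y_A(c+fh\1_A).
\]
Integration gives $C\le w$.

Conversely, given a plan, define
\[
V(t)=Y_A(t)^{-1}\Bigl[\int_t^\tau(c+fh\1_A)Y_A\,ds+\varepsilon fY_A(\tau)\Bigr].
\]
Since $c<rf$, we have $0\le V\le f$. Hence $V'=rV-c-h\1_A(f-V)^+$, with $V(0)=C\le w$. By comparison, wealth under $D^A$ is at least $V$. Moreover, $V(t)>0$ whenever $A\cap(t,\tau)$ has positive measure, so almost every point of $A$ is a success time. If $\varepsilon=1$ and $\tau<\omega$, then $V>0$ on $[0,\tau]$ and $W(\tau)\ge f$. Wealth then stays at or above $f$.
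\end{proof}

We now describe plans in the clock $s=\Lambda(t)$, keeping the letters $A$ and $\tau$. The window has endpoints $M=\Lambda(m)$ and $N=\Lambda(m+n)\le\infty$. Put
\[
\rho(s)=e^{-rt},\qquad \kappa(s)=-\rho'(s)=\frac{re^{-rt}}{\lambda(t)},\qquad y(s)=|A\cap[0,s]|.
\]
Then $\kappa$ is strictly decreasing and $\kappa/\rho$ is non-increasing. The reward is $P=\int_Ae^{-s}ds+\varepsilon e^{-\tau}$. Integration by parts gives two expressions for the normalized cost $\hat C=(rC-c)/(rf-c)$:
\begin{align}
\hat C&=\int_A\beta e^{-\beta y}\rho\,ds+\chi e^{-\beta y(\tau)}\rho(\tau)\label{C1}\\
&=1-\int_0^\tau e^{-\beta y}\kappa\,ds-(1-\chi)e^{-\beta y(\tau)}\rho(\tau).\label{C2}
\end{align}
Here $\chi=1$ if $\varepsilon=1$, and $\chi=-c/(rf-c)\le0$ if $\varepsilon=0$.

Parametrize $\mathcal P_k$ by $\varepsilon$, by $\tau\in[0,\infty]$, and by $2k$ ordered points of $[M,N]$, intersecting the resulting intervals with $[0,\tau]$. The parameter set is compact and $P$ is continuous on it. By Fatou's lemma, $y(\tau)$ is lower semicontinuous, and so is $\hat C$ by \eqref{C2}. Thus, for each $p\le1$, the cost attains its minimum on $\mathcal P_k\cap\{P\ge p\}$. Call such a minimizer \emph{$k$-minimal}. After discarding degenerate intervals and merging adjacent ones, a \emph{gap} is the interval between two consecutive components of $A$.

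\begin{lemma}\label{L2}
Let $(u,v)$ be a gap of a $k$-minimal plan, and put $z=e^{v-u}$. Then
\begin{equation}\label{SOC}
z\kappa(v)-z^{-1}\kappa(u)\ge(1+\beta)\bigl(\rho(u)-\rho(v)\bigr).
\end{equation}
Moreover, $N<\infty$ and
\begin{equation}\label{short}
e^{-u}-e^{-v}<\varepsilon e^{-\tau}.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: sliding the gap.} We vary only $u$ and $v$. Let $[a,u]$ be the component before the gap, and define the cost of the tail by
\[
Q(v)=e^{\beta y(v)}\Bigl[\int_{A\cap[v,\tau]}\beta e^{-\beta y}\rho\,ds+\chi e^{-\beta y(\tau)}\rho(\tau)\Bigr].
\]
It does not depend on $u$, and $Q'=-\beta R$, where $R=\rho(v)-Q$. By \eqref{C1}, there are constants $C_0$ and $C_1>0$ such that
\begin{equation}\label{split}
\hat C=C_0+C_1\Bigl[\int_a^u\beta e^{-\beta s}\rho\,ds+e^{-\beta u}Q(v)\Bigr].
\end{equation}
The flow of $\mathcal X=e^u\partial_u+e^v\partial_v$ preserves $e^{-u}-e^{-v}$, and hence $P$. We have
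\[
\mathcal X\hat C=C_1\beta e^{-\beta u}\Psi,\qquad \Psi=e^u(\rho(u)-Q)-e^v(\rho(v)-Q).
\]
Minimality gives $\Psi=0$ and $\mathcal X\Psi\ge0$. The first condition reads $\rho(u)-Q=zR$, or
\begin{equation}\label{FOC}
\rho(u)-\rho(v)=(z-1)R.
\end{equation}
At such a point,
\begin{align*}
e^{-2u}\mathcal X\Psi&=zR-\kappa(u)+z\bigl[-\beta(z-1)R-zR+z\kappa(v)\bigr]\\
&=z^2\kappa(v)-\kappa(u)-(1+\beta)z(z-1)R.
\end{align*}
Together with \eqref{FOC}, this proves \eqref{SOC}.

\textbf{Step 2: the tail is expensive.} Define $\alpha>0$ by $\rho(v)=z^{-\alpha}\rho(u)$. It is the average over $[u,v]$ of the non-increasing function $\kappa/\rho$. Hence $\kappa(u)\ge\alpha\rho(u)$ and $\kappa(v)\le\alpha\rho(v)$, and \eqref{SOC} implies
\[
z^{1-\alpha}-z^{-1}\ge(1+\beta)\int_1^zx^{-1-\alpha}dx.
\]
If $\alpha\ge1$, the integral is at least $z^{1-\alpha}\int_1^zx^{-2}dx\ge z^{1-\alpha}-z^{-1}$, which is impossible. So $\alpha<1$. The integral then exceeds $1-z^{-1}$, and therefore $z^{1-\alpha}-1>\beta(1-z^{-1})$. Solving \eqref{FOC} for $Q$ gives
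\begin{equation}\label{tail}
Q=\rho(u)\,\frac{z^{1-\alpha}-1}{z-1}>\frac{\beta\rho(u)}{z}.
\end{equation}

\textbf{Step 3: exchanging the tail.} Let $p'\le e^{-v}$ be the reward that the plan earns after $v$, including $\varepsilon e^{-\tau}$. Define $u'<\infty$ by $e^{-u}-e^{-u'}=p'$. Suppose that $u'\le N$. Then $((A\cap[0,u])\cup[u,u'],u',0)$ is a plan in $\mathcal P_k$ with the same reward. Its coefficient $\chi$ is non-positive and $\beta\ge1$. Its cost is therefore given by \eqref{split} with $Q$ replaced by a number no larger than
\[
\int_u^{u'}\beta e^{-\beta(s-u)}\rho(s)\,ds\le\beta\rho(u)e^up'\le\frac{\beta\rho(u)}{z}.
\]
By \eqref{tail}, this contradicts minimality. Hence $N<u'<\infty$, so $e^{-u}-p'<e^{-N}$. Since $p'\le e^{-v}-e^{-N}+\varepsilon e^{-\tau}$, we obtain \eqref{short}.
\end{proof}

\begin{lemma}\label{L3}
A $k$-minimal plan has at most $k_0-1$ gaps.
\end{lemma}

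\begin{proof}
If $N=\infty$, this follows from Lemma~\ref{L2}. Suppose that $N<\infty$ and that there is a gap $(u,v)$. By \eqref{short}, $\varepsilon=1$ and $\tau<\infty$, so $\hat C=1-\int_0^\tau e^{-\beta y}\kappa\,ds$.

Translate the gap, keeping its length $\ell$ fixed. This changes $y$ only on the gap and next to it, and
\[
\frac{d\hat C}{du}=\beta e^{-\beta y(u)}\int_u^{u+\ell}\kappa\,ds,\qquad \frac{dP}{du}=e^{-u}(1-e^{-\ell}).
\]
As $y(u)-u$ is constant, $d\hat C/dP$ is a positive multiple of $e^{-(\beta-1)u}\int_u^{u+\ell}\kappa$, which is strictly decreasing in $u$. So the change in cost is a strictly concave function of the change in reward. Small translations of different gaps affect $y$ on disjoint sets, and their effects add. If there were two gaps, we could translate them so that the rewards change by $x$ and $-x$. The cost would be strictly concave in $x$ and could not have a local minimum at $0$. Thus there is only one gap.

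Now let $e^{rt}g(t)$ be unimodal. Then $e^s\kappa(s)=r/(e^{rt}g(t))$ is first non-increasing and then non-decreasing. If it were non-increasing on $[u,v]$, we would have $\kappa(u)\ge z\kappa(v)$ and $\rho(u)-\rho(v)\ge(z-1)\kappa(v)$, contrary to \eqref{SOC}. So it is non-decreasing on $[v,\infty)$.

Let $[v,b]$ be the last component of $A$. Suppose that $\tau>b$. Then $\tau$ can move in both directions. Along this move, $d\hat C/dP=e^{-\beta y(b)}e^\tau\kappa(\tau)$, which is non-increasing in $P$. Translating the gap leaves $y(b)$ unchanged, so the two effects add, and strict concavity again contradicts minimality. If $\tau=b<N$, increasing $b$ and $\tau$ together preserves the reward and lowers the cost. Therefore $\tau=b=N$, and
\[
R=\int_v^Ne^{-\beta(s-v)}\kappa(s)\,ds\le\kappa(v)(1-e^{v-N}).
\]
On the other hand, \eqref{FOC} gives $R\ge\kappa(v)\ln z/(z-1)\ge\kappa(v)/z$. Hence $e^{v-N}\le1-z^{-1}\le z-1$. This says $e^{-\tau}\le e^{-u}-e^{-v}$, which contradicts \eqref{short}.
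\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
\textbf{Step 1: $c<rf$.} If $w\ge f$, buying nothing succeeds surely. Let $w<f$. Say that a plan \emph{dominates} another if it has no smaller reward and no larger cost. By Lemma~\ref{L3}, every plan in $\bigcup_k\mathcal P_k$ is dominated by one in $\mathcal P_{k_0}$.

Consider an arbitrary plan. If $\tau<\infty$, approximate $A$ in measure by finite unions of intervals in $[M,N]\cap[0,\tau]$. The rewards and costs converge. If $\tau=\infty$, the plans $(A\cap[0,T],T,0)$ cost no more by \eqref{PC}, and their rewards tend to $P$ as $T\to\infty$. Compactness and lower semicontinuity now show that \emph{every} plan is dominated by one in $\mathcal P_{k_0}$. They also show that the maximum in \eqref{main} is attained. Lemma~\ref{L1} completes the proof of (1).

\textbf{Step 2: $c\ge rf$.} Here we use calendar time. If $w\ge c/r$, then $D^I$ buys nothing and succeeds surely. Otherwise uninsured wealth decreases strictly. Let $t_1$ be the first time at which it is at most $f$. The strategy $D^I$ buys nothing and succeeds before $t_1$.

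Take any strategy and any $b\in(t_1,\delta_0\wedge\omega)$, and let $A$ be the set of its success times in $(t_1,b)$. The shortfall $Z=f-W$ is positive after $t_1$, so $A\subset I$ and $Z'\ge(r+h\1_A)Z+c-rf$. Thus
\[
f>Z(b)\ge(f-w)^+e^{r(b-t_1)+\int_Ah}+(c-rf)\int_{t_1}^be^{r(b-t)+\int_{A\cap[t,b]}h}\,dt.
\]
Replace $A$ by the interval $A^*\subset I$ that starts at $m\vee t_1$ and has $\int_{A^*}h=\int_Ah$. The right-hand side does not increase, and it becomes the shortfall at $b$ under $D^{A^*}$. That shortfall is non-decreasing in time, so $D^{A^*}$ avoids ruin up to $b$. Hence $D^I$ succeeds throughout $A^*$. Since $g/h=S/\beta$ is decreasing, $\int_{A^*}g\ge\int_Ag$. Letting $b\uparrow\delta_0\wedge\omega$ proves (2).

The example in the Appendix proves the last assertion.
\end{proof}

In two important cases, only the starting date of the cover has to be chosen.

\begin{corollary}\label{Cor}
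Suppose that either (i) $\lambda$ is non-decreasing and $m+n\ge\omega$, or (ii) $\lambda$ is constant. Then, for all $w>0$ and $c\ge0$, the strategy $D^{I\cap[a,\infty)}$ is optimal for some $a\in I$.
\end{corollary}

\begin{proof}
We may assume $c<rf$ and $w<f$. In both cases $k_0=1$. Take a cheapest plan in $\mathcal P_1$ with $P\ge\Phi(w)$. By Step~1 above, it is cheapest among all plans with that reward. We use the clock $s$.

If $\varepsilon e^{-\tau}=0$, the whole reward is earned on the interval $A$, and prolonging the cover loses nothing. Let $\varepsilon=1$ and $\tau<\infty$. We cannot have $M\le\tau<N$: adding $[\tau,\tau']$ to $A$ and replacing $\tau$ by $\tau'\in(\tau,N)$ would lower \eqref{C2} at the same reward. If $\tau<M$, wealth reaches $f$ before the window opens, and we take $a=m$. This settles (i).

In (ii), it remains to consider $\tau\ge N$. If $A$ is null, take $a=m+n$. Otherwise we must show that the right endpoint $u$ of $A$ equals $N$. Suppose that $u<N$, and put $v=\tau$, $z=e^{v-u}$ and $\alpha=r/\lambda$, so that $\rho(s)=e^{-\alpha s}$. Formula \eqref{split} holds with $Q=\rho(v)$. Consequently, $\mathcal X\hat C$ is a positive multiple of $\beta(z^\alpha-1)-\alpha z$. Since $\mathcal Xz>0$, minimality gives
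\[
\beta(z^\alpha-1)=\alpha z,\qquad \beta z^{\alpha-1}\ge1.
\]
These imply $(1-\alpha)z^\alpha\le1$, that is, $(1-\alpha)\rho(u)\le\rho(v)$. The marginal cost per unit of reward of additional cover at $s\in[u,N]$ is $\beta e^{-\beta y(u)}e^s(\rho(s)-\rho(v))$. Its derivative has the sign of $(1-\alpha)\rho(s)-\rho(v)$, which is negative for $s>u$. Moving a small piece of cover from the end of $A$ to a fixed point of $(u,N)$ therefore lowers the cost at the same reward. This is a contradiction.
\end{proof}

\begin{remark}
(1) In the setting of \citet{BPY15}, where $c=m=0$ and $n=\infty$, case (i) and its proof give, for $0<w<f$,
\[
\Phi(w)=\max_{0\le a<\omega}\{S(a)-S(b(a))\},\qquad
b(a)=\sup\Bigl\{b<\omega: f\int_a^bh(t)e^{-rt-\int_a^th}dt\le w\Bigr\}.
\]
That paper already considered the strategies that wait and then insure fully. What is new is that one of them is optimal for every continuous non-decreasing $\lambda$.

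(2) In the setting of \citet{LZ}, $\lambda$ and $h$ are constant, $c=0$ and $n<\infty$. If $fe^{-rm}\le w\le f$, no strategy succeeds before $t_0\le m$, so $\Phi(w)=(w/f)^{\lambda/r}$. For $0<w<fe^{-rm}$, put
\[
w_q=\frac{hf}{r+h},\qquad x(a)=w_q+(we^{ra}-w_q)e^{(r+h)(m+n-a)}.
\]
Solving the wealth equation in case (ii) gives $\Phi(w)=\max\{J(a):a\in I,\ we^{ra}\le f\}$, where
\[
J(a)=\begin{cases}
e^{-\lambda a}\bigl[1-(1-we^{ra}/w_q)^{\lambda/(r+h)}\bigr],&x(a)\le0,\\[1mm]
e^{-\lambda a}-e^{-\lambda(m+n)}\bigl[1-\min\{1,x(a)/f\}^{\lambda/r}\bigr],&x(a)>0.
\end{cases}
\]
\end{remark}

\section{Deferred term life insurance under the stochastic framework}\label{S3}

In this section $\omega=\infty$, and $\lambda$ need not be monotone. The premium rate $h$ is any locally bounded Borel function that is positive on $(0,\infty)$. Let $B$ be a Brownian motion for a filtration that satisfies the usual conditions and is independent of $\delta_d$. Wealth follows
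\begin{equation}\label{SDE}
dW_t=(rW_t-c-h(t)D_t)\,dt+\xi_t(\vartheta\,dt+dB_t),\qquad W_0=w,
\end{equation}
where $r,\vartheta>0$ and $c\ge0$. The controls $\xi\in\mathbb R$ and $D\ge0$ are progressively measurable, $D$ vanishes off $I$, and $\int_0^T(\xi_t^2+hD_t)dt<\infty$ a.s.\ for all $T$. With $G_t=\1_{\{t<\delta_0,\ W_t+D_t\ge f\}}$, the maximum probability is
\[
\Phi(w)=\sup_{\xi,D}\E\int_0^\infty g(t)G_t\,dt,\qquad \Phi(0)=0.
\]
It is non-decreasing in $w$.

Both models of \citet[Section 4]{LZ} take this form, with $m=0$, $\vartheta=(\mu-r)/\sigma$ and $\xi=\sigma\pi+l$. Here $\pi$ is the risky holding and $l$ is the volatility of income. In their Model~II, our $c$ is their $c-a+\vartheta l$. In their Model~I, our $r$ is their $r+a-c$, and our $c$ is $\vartheta l$.

\subsection{The maximum probability and the optimal strategy}

Put $\bar w=\max\{f,c/r\}$, and define the safe level
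\[
w_s=\begin{cases}
f-(rf-c)\displaystyle\int_0^ne^{-rt-\int_0^th}\,dt,&m=0\text{ and }c\le rf,\\[2mm]
\bar w,&\text{otherwise.}
\end{cases}
\]
For $(t,x)\in[0,\infty)\times\mathbb R$, let
\begin{gather*}
\A U=U_t+\tfrac12\vartheta^2(U_{xx}-U_x)-rU_x,\qquad \psi(t,x)=(S(t)-\bar we^x)^+,\\
F(t,q)=\1_I(t)\bigl(g(t)-h(t)q^+\bigr)^+.
\end{gather*}
We consider the obstacle problem
\begin{equation}\label{VI}
\max\{\A U-ce^x+F(t,U_x+fe^x),\ \psi-U\}=0\ \text{ a.e.},\qquad \psi\le U\le S.
\end{equation}
Solutions are sought in the class $\mathcal W$ of functions for which $U,U_t,U_x,U_{xx}$ are locally in $L^p$ for every $p<\infty$. For such functions, $U$ and $U_x$ are continuous. Given a solution, write
\[
q=U_x+fe^x,\qquad \gamma(t,x)=h(t)\1_I(t)\1_{\{0<h(t)q(t,x)<g(t)\}}.
\]

\begin{theorem}\label{T2}
Under the assumptions of this section, the following hold for $w>0$.
\begin{enumerate}
\item[(1)] $\Phi(w)=1$ if and only if $w\ge w_s$. In that case, $\xi=0$ and $D=D^I$ are optimal.
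\item[(2)] Suppose that $c\le rf$ or $I=[0,\infty)$. Then \eqref{VI} has a unique solution $U\in\mathcal W$, and
\begin{equation}\label{dual}
\Phi(w)=\inf_{x\in\mathbb R}\{U(0,x)+we^x\}.
\end{equation}
If $w<w_s$, the infimum is attained at some $x$. Let
\begin{equation}\label{X}
dX_t=-\bigl(r+\tfrac12\vartheta^2+\gamma(t,X_t)\bigr)dt-\vartheta\,dB_t,\qquad X_0=x,
\end{equation}
and $\tau=\inf\{t:U(t,X_t)=\psi(t,X_t)\}$. An optimal strategy and its wealth are given before $\tau$ by
\begin{equation}\label{opt}
\begin{gathered}
W^*=-e^{-X}U_x,\qquad \xi^*=\vartheta e^{-X}(U_{xx}-U_x)\ge0,\\
D^*=(f-W^*)^+\1_I\1_{\{hq<g\}},
\end{gathered}
\end{equation}
evaluated at $(t,X_t)$, with $\xi^*=D^*=0$ afterwards. There is a deterministic buy level $w_b(t)\in[0,f)$ such that, for $t\in I\cap(0,\tau)$, the shortfall is fully insured if $W^*_t>w_b(t)$ and is not insured if $W^*_t<w_b(t)$.
\item[(3)] Suppose that $c>rf$. Let $U^k$ solve \eqref{VI} for the window $[0,\infty)$ and the premium rate $h\1_I+k\1_{I^c}$. Then
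\[
\Phi(w)=\lim_{k\to\infty}\inf_{x\in\mathbb R}\{U^k(0,x)+we^x\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{R3}
For $m=c=0$ and constant $h$, part (1) gives
\[
w_s=f-\frac{rf}{r+h}\bigl(1-e^{-(r+h)n}\bigr).
\]
When income equals consumption and $l=0$, the formula in \citet[Section 4.2.1]{LZ} first reaches $1$ at $f-r^2f/((r+h)(1+r))$. The two levels agree only if $e^{(r+h)n}=1+r$. The net consumption threshold above which that paper leaves the problem open is smaller than $rf$. Parts (2) and (3) give the value for every $c\ge0$.
\end{remark}

\subsection{Auxiliary lemmas and proofs}

We use three classical results.
\begin{itemize}
\item The Dirichlet problem for $\A$ on a bounded cylinder, with bounded right-hand side and continuous data, has a unique continuous solution that is locally of class $\mathcal W$. Interior $L^p$ estimates hold, and so does the maximum principle for such functions, also after adding a bounded measurable first-order term \citep[Chapter VII]{Lieberman}.
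\item If $X$ has locally bounded progressively measurable drift and constant non-zero volatility, then It\^o's formula holds for functions in $\mathcal W$. Moreover, $\E\int|\phi(t,X_t)|dt\le\mathrm{const}\,\|\phi\|_{L^p}$ for $p\ge2$ and $\phi$ supported in a fixed compact set \citep[Sections 2.2 and 2.10]{Krylov}.
\item An equation with additive Brownian noise and a measurable drift that is bounded on bounded time intervals has a unique strong solution \citep{Ver}. This applies to \eqref{X}.
\end{itemize}
We also use the following identity. If $0\le\nu\le1$ is progressively measurable and $dY=-Y((r+h\nu)dt+\vartheta\,dB)$, then \eqref{SDE} gives
\begin{equation}\label{YW}
d(YW)=-Y(c+hD+h\nu W)\,dt+Y(\xi-\vartheta W)\,dB.
\end{equation}
Lemmas \ref{L4}--\ref{L6} assume that $c\le rf$ or $I=[0,\infty)$.

\begin{lemma}\label{L4}
Problem \eqref{VI} has a unique solution in $\mathcal W$, and $-\bar we^x\le U_x\le0$.
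\end{lemma}

\begin{proof}
\textbf{Step 1: existence.} On $[0,j)\times(-j,j)$, solve
\[
\A U_j=ce^x-F(t,\partial_xU_j+fe^x)-(g+ce^x)\min\bigl\{1,\bigl(1-j(U_j-\psi)\bigr)^+\bigr\},
\]
with $U_j=\psi$ for $t=j$ or $|x|=j$. The right-hand side is continuous in $(U_j,\partial_xU_j)$ and is bounded in absolute value by $2(g+ce^x)$. Schauder's fixed point theorem, applied in $L^2$ to the set of right-hand sides with this bound, gives a solution.

Where $U_j<\psi$, we have $\A U_j\le-g$, whereas $\A0\ge-g$ and $\A(S-\bar we^x)\ge-g$. Where $U_j>S+1/j$, we have $\A U_j\ge-g=\A S$. The maximum principle gives $\psi\le U_j\le S+1/j$. By the interior estimates, a subsequence converges to some $U\in\mathcal W$. The convergence is locally uniform together with the $x$-derivative, and weak for the remaining derivatives. The penalty is non-negative and eventually vanishes on each compact subset of $\{U>\psi\}$. So $U$ solves \eqref{VI}.

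\textbf{Step 2: comparison.} Suppose that $Z\in\mathcal W$, $Z\le S$, and $\A Z+h|Z_x|\ge0$ a.e.\ on $\{Z>0\}$. We claim that $Z\le0$. On $[0,T]\times\mathbb R$, apply the maximum principle for $\A+h\operatorname{sgn}(Z_x)\partial_x$ to
\[
Z-S(T)-\epsilon e^{K(T-t)}\cosh x,
\]
on the bounded set where this function is positive, with $K$ large. Letting $\epsilon\downarrow0$ gives $Z\le S(T)$ for $t\le T$. Now let $T\to\infty$.

Since $F$ is $h$-Lipschitz in $q$, the claim applies to the difference of two solutions. This proves uniqueness.

\textbf{Step 3: gradient bounds.} Fix $a>0$. Write $U^a=U(t,x+a)$, $q^a=q(t,x+a)$ and $E=e^{x+a}-e^x$. Recall that $F$ is non-increasing in $q$.

First let $Z=U^a-U$. Where $Z>0$, the function $U^a$ lies above its obstacle, and $q^a\ge q+Z_x$. Hence
\[
\A Z\ge cE+F(t,q)-F(t,q^a)\ge-h|Z_x|.
\]
Next let $Z=U-U^a-\bar wE$. Where $Z>0$, we have $U>\psi$, and $q=q^a+Z_x+(\bar w-f)E\ge q^a+Z_x$. Hence
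\[
\A Z\ge(r\bar w-c)E+F(t,q^a)-F(t,q)\ge-h|Z_x|.
\]
In both cases $Z\le0$ by Step 2. Divide by $a$ and let $a\downarrow0$.
\end{proof}

\begin{lemma}\label{L5}
For all $w\ge0$ and $x\in\mathbb R$, we have $\Phi(w)\le U(0,x)+we^x$.
\end{lemma}

\begin{proof}
Since $U\ge\psi$, we may assume $0<w<\bar w$. Fix a strategy, and let $\zeta$ be the exit time of $W$ from $(0,\bar w)$. Before $\zeta$, the equality $G_t=1$ implies $t\in I$. This is where the assumption on $c$ and $I$ is used.

Given $\epsilon>0$, choose a locally Lipschitz function $\eta(t,x)\in[0,1]$ that equals $1$ on $\{q\ge\epsilon\}$ and $0$ on $\{q\le-\epsilon\}$. Then $\eta q\ge q^+-\epsilon$. Solve
\[
dX_t=-\bigl(r+\tfrac12\vartheta^2+h\nu_t\bigr)dt-\vartheta\,dB_t,\qquad \nu_t=G_t\,\eta(t,X_t),\quad X_0=x,
\]
and put $Y=e^X$. We have $D+\nu W\ge\nu f$. By \eqref{YW} and \eqref{VI}, the drift of the non-negative process $U(t,X_t)+Y_tW_t$ before $\zeta$ is at most
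\[
\A U-cY-h\nu q\le-F(t,q)-h\nu q\le-gG+\epsilon h.
\]
Localization and Fatou's lemma, together with $U+\bar wY\ge S$, give
\[
U(0,x)+we^x+\epsilon\int_0^Th\ge\E\Bigl[\int_0^{\zeta\wedge T}gG\,dt+S(\zeta)\1_{\{\zeta\le T,\ W_\zeta=\bar w\}}\Bigr].
\]
Let $\epsilon\downarrow0$ and then $T\to\infty$. The limit of the right-hand side is at least the success probability.
\end{proof}

\begin{lemma}\label{L6}
Let $x\in\mathbb R$ and $w=-e^{-x}U_x(0,x)$. The strategy \eqref{opt} is admissible, has wealth $W^*$, and succeeds with probability $U(0,x)+we^x$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the wealth equation.} The chain rule for Sobolev functions gives $\partial_x[F(t,q)]=-\gamma q_x$ a.e. Let $\Delta_a$ denote the difference quotient in $x$ with step $a$. On compact subsets of $\{U>\psi\}$, as $a\to0$, we have $\Delta_aU\to U_x$ uniformly. In $L^p$, we have $\Delta_aU_x\to U_{xx}$ and
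\[
\A\Delta_aU-\gamma\Delta_aU_x\longrightarrow ce^x+\gamma q_x-\gamma U_{xx}=(c+\gamma f)e^x.
\]
Apply It\^o's formula to $\Delta_aU(t,X_t)$ and pass to the limit by Krylov's estimate. With $Y=e^X$, we obtain, before $\tau$,
\begin{equation}\label{Ux}
d(YW^*)=-dU_x(t,X_t)=-(c+\gamma f)Y\,dt+\vartheta U_{xx}\,dB.
\end{equation}
Since $q=Y(f-W^*)$, we have $hD^*=\gamma(f-W^*)$. Thus \eqref{Ux} is \eqref{YW} with $h\nu=\gamma$, and $W^*$ solves \eqref{SDE} for the controls \eqref{opt}. Lemma~\ref{L4} gives $0\le W^*\le\bar w$. On $\{\tau<\infty\}$, the stochastic integral in \eqref{Ux} has a finite limit at $\tau$. Its quadratic variation is therefore finite, and the controls are admissible.

\textbf{Step 2: the success times.} At a finite $\tau$, the function $U(\tau,\cdot)$ touches $0$ or $S(\tau)-\bar we^x$ from above. So either $U=0$ and $W^*_\tau=0$, or $U+YW^*=S(\tau)$ and $W^*_\tau=\bar w$. In the second case, all later times are success times, provided that ruin has not occurred.

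Put $G^*=\1_I\1_{\{hq^+<g\}}$. Where $G^*=1$, we have $W^*+D^*\ge f$. By \eqref{Ux}, the process $YW^*$ is a non-negative local supermartingale. If it reaches $0$ before $\tau$, it stays there, and $\gamma=0$ a.e.\ from then until $\tau$. Since then $q=fY>0$, this forces $G^*=0$. Thus none of the successes just described occurs after ruin. The success probability is consequently at least
\begin{equation}\label{succ}
\E\Bigl[\int_0^\tau gG^*dt+S(\tau)\1_{\{\tau<\infty,\ W^*_\tau=\bar w\}}\Bigr].
\end{equation}

\textbf{Step 3: the value.} Before $\tau$, the drift of $U(t,X_t)+Y_tW^*_t$ is $-F(t,q)-\gamma q=-gG^*$. This process lies between $0$ and $S(t)+\bar wY_t$, and $\sup_{t\le T}Y_t$ is integrable. Hence
\[
U(0,x)+we^x=\E\Bigl[\int_0^{\tau\wedge T}gG^*dt+(U+YW^*)_{\tau\wedge T}\Bigr].
\]
The contribution of the last term on $\{\tau>T\}$ is at most $S(T)+\bar we^{x-rT}$, which tends to $0$. So \eqref{succ} equals $U(0,x)+we^x$. Lemma~\ref{L5} gives the opposite bound on the success probability.
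\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
(1) Wealth at least $\bar w$ is safe without insurance or risky investment. If $m=0$ and $c\le rf$, start from $w_s$ and use $\xi=0$ and $D^I$. The shortfall at a time $t\in I$ is
\[
(rf-c)\int_t^ne^{-\int_t^s(r+h)}ds\in[0,f).
\]
If $n<\infty$, it vanishes at $n$. So success is certain, and the same holds for larger initial wealth.

Conversely, suppose that $\Phi(w)=1$. Choose strategies whose indicators $G^j$ tend to $1$, $dt\otimes d\mathbf P$-a.e. Apply \eqref{YW} with $Y_0=1$ and with $\nu=0$ or $\nu=\1_I$. This gives
\[
w\ge\E\Bigl[\int_0^TY_t(c+h\nu f)G^j_t\,dt+fY_TG^j_T\1_{I^c}(T)\Bigr].
\]
By Fatou's lemma, for a.e.\ $T$ the same inequality holds with $G^j$ replaced by $1$. Here $\E Y_t=\exp(-rt-\int_0^th\nu)$. Taking $\nu=0$ and $T\to\infty$ gives $w\ge c/r$. If $m>0$, letting $T\downarrow0$ gives $w\ge f$. If $m=0$, take $\nu=\1_I$ and let $T\downarrow n$, or $T\to\infty$ when $n=\infty$. In every case, $w\ge w_s$.

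(2) The function $U(0,x)+we^x$ tends to $1$ as $x\to-\infty$ and to $\infty$ as $x\to\infty$. If its infimum is less than $1$, it is attained at a point where $w=-e^{-x}U_x(0,x)$. Lemmas \ref{L5} and \ref{L6} then give \eqref{dual} and the optimality of \eqref{opt}.

Otherwise, $U(0,\ln y)\ge1-wy$ for all $y>0$. The mean value theorem gives $x_j\to-\infty$ with $w_j=-e^{-x_j}U_x(0,x_j)\le w$. By Lemma~\ref{L6},
\[
\Phi(w)\ge\Phi(w_j)\ge U(0,x_j)\to1.
\]
So \eqref{dual} holds again, and $w\ge w_s$ by (1).

The proofs of Lemmas \ref{L5} and \ref{L6} apply from any starting time $t$. They express $U(t,\ln y)$ as a maximum of affine functions of $y$, so it is convex in $y$. Hence $\xi^*\ge0$, and $\mathsf w(t,x)=-e^{-x}U_x(t,x)$ is non-increasing in $x$. Since $U$ is bounded, $\mathsf w\to0$ as $x\to\infty$. The function $q=e^x(f-\mathsf w)$ is therefore strictly increasing where it is positive. It tends to $0$ at $-\infty$ and to $\infty$ at $\infty$. For $t>0$, it follows that $\{x:hq<g\}=(-\infty,x_b(t))$ for a finite $x_b(t)$. Take $w_b(t)=\mathsf w(t,x_b(t))$.

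(3) Let $\Phi^k$ be the maximum probability in the auxiliary market. It is given by \eqref{dual} with $U^k$, and so it is concave on $(0,\infty)$. Also $\Phi^k\ge\Phi$, and $\Phi^k$ is non-increasing in $k$. Its limit $\Phi^\infty\ge\Phi$ is concave, and hence continuous, on $(0,\infty)$.

Fix $0<\epsilon<w$. Let $(\xi,D)$ be a strategy in the auxiliary market with initial wealth $w-\epsilon$ and ruin time $\delta_0$. Use $(\xi,D\1_I)$ in the original market with initial wealth $w$. Wealth is then larger by at least $\epsilon$. A success can thus be lost only on the set
\[
\mathcal E=\{t<\delta_0,\ t\notin I,\ D_t>\epsilon\}.
\]
Identity \eqref{YW} in the auxiliary market, with $\nu=0$ and $Y_0=1$, gives $\E\int\1_{\mathcal E}Y\,dt\le w/(k\epsilon)$. The finite measure $g\,dt\,d\mathbf P$ is absolutely continuous with respect to $Y\,dt\,d\mathbf P$. Hence the lost probability tends to $0$ as $k\to\infty$, uniformly over strategies. Therefore $\Phi(w)\ge\Phi^\infty(w-\epsilon)$. Letting $\epsilon\downarrow0$ completes the proof.
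\end{proof}

\section{Summary and conclusions}\label{S4}

Section~\ref{S2} reduced the deterministic problem with continuously paid premiums to a finite-dimensional one, for every continuous non-decreasing force of mortality and every non-negative proportional loading. At most two periods of cover are needed, and this bound is sharp. One period is enough if the window has no end or if $e^{rt}g(t)$ is unimodal. If the window has no end or mortality is constant, only the starting date has to be chosen.

Section~\ref{S3} gave the safe level and the maximum probability in the stochastic framework, for unbounded lifetimes, every window and every non-negative net consumption rate. The value is characterized by an obstacle problem and is not in closed form. When $c\le rf$ or insurance is always available, the optimal insurance rule has a time-dependent buy level.

Some questions remain. When $c>rf$ and the window is not the whole half-line, the proof of Theorem~\ref{T2}(3) produces nearly optimal strategies, but we have not shown that the supremum is attained below the safe level. We have not treated negative net consumption, constraints on the risky holding, pure endowments bought by continuous premiums, or non-monotone mortality in Theorem~\ref{T1}.

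\section*{Appendix}

\noindent\textbf{An example that needs two periods of cover.}
Take $f=\beta=n=1$ and $c=m=0$. Define
\[
k(x)=\Bigl(1+\frac1x\Bigr)\ln(1+x)=\int_0^1\frac{1+x}{1+sx}\,ds,\qquad x>0.
\]
This function is strictly concave, with $0<k'<1/2$. For small $\Delta>0$, put
\[
\eta=\Delta k'(\Delta e^{1/2}),\qquad L=2-e\eta,\qquad p=1-\Delta-e^{-1}+e^{-L}>1-e^{-1}.
\]
Let $r=\epsilon$, let $\lambda=1$ on $[0,L]$, and let $\lambda(t)=\epsilon/(L+\epsilon-t)$ on $[L,L+\epsilon)$. This force of mortality is continuous and non-decreasing. We use the clock $s$, in which the window is $[0,1]$.

Every plan with $P\ge p$ has $\varepsilon=1$. By \eqref{C2}, uniformly over these plans,
\[
\frac{1-C}{\epsilon}=\Gamma+O(\epsilon),\qquad \Gamma=\int_0^{\tau\wedge L}e^{-y(s)}ds.
\]
Neither $P$ nor $\Gamma$ depends on $\epsilon$. We show that a two-interval plan with reward $p$ has a larger $\Gamma$ than the maximum over $\mathcal P_1\cap\{P\ge p\}$.

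Consider a maximizer in that class, with $A=[a,b]$ and, without loss of generality, $b\le\tau\le L$. Then
\[
P=e^{-a}-e^{-b}+e^{-\tau},\qquad \Gamma=1+a+e^{a-b}(\tau-b-1).
\]
The gains in $\Gamma$ per unit loss of $P$ from raising $\tau$, raising $a$ and lowering $b$ are, respectively,
\[
e^{a+\tau-b},\qquad e^a\bigl(1-e^{a-b}+e^{a-b}(\tau-b)\bigr),\qquad e^a(\tau-b).
\]
The first is strictly the largest. So $\tau<L$ would force $A=[0,1]$. But then $P>p$, and $\tau$ could be raised. Hence $\tau=L$. Also $P=p$, since otherwise $a$ could be raised.

Put $\Delta_1=1-e^{-a}$ and $\Delta_2=e^{-b}-e^{-1}$, so that $\Delta_1+\Delta_2=\Delta$. Now
\[
\Gamma=1+a+e^{a-b}(1-b)-\eta e^{a+1-b}
\]
is a smooth function of $(\Delta_1,\Delta_2,\eta)$ near the origin. At $\eta=0$, its quadratic Taylor term is $\frac12\Delta_1^2+\Delta_1\Delta_2+\frac e2\Delta_2^2$, whose second derivative in the direction $(-1,1)$ is $e-1>0$. For small $\Delta$, the function $\Gamma$ is therefore strictly convex on the segment $\Delta_1+\Delta_2=\Delta$. So the maximizer leaves a single uninsured interval, at one end of the window.

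Finally, take $\tau=L$ and any single uninsured interval $(u,v)\subset[0,1]$ with $e^{-u}-e^{-v}=\Delta$. The reward is $p$, and
\[
\Gamma=1+\Delta k(x)-\eta(1+x),\qquad x=e^{v-u}-1=\Delta e^v.
\]
By the choice of $\eta$, the unique maximum is at $v=1/2$, where $u>0$ for small $\Delta$. This two-interval plan has a strictly larger $\Gamma$ than the two end positions.

For small $\epsilon$, its cost $w\in(0,1)$ is thus lower than that of every plan in $\mathcal P_1$ with reward at least $p$. By Lemma~\ref{L1}, $\Phi(w)\ge p$. If $A$ is an interval, the plan that the same lemma associates with $D^A$ lies in $\mathcal P_1$ and costs at most $w$. So $D^A$ succeeds with probability less than $p$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem[Agrachev et~al.(2002)]{ASZ}
A.~A. Agrachev, G.~Stefani and P.~Zezza. Strong optimality for a bang-bang trajectory. \emph{SIAM J. Control Optim.}, 41:991--1014, 2002.

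\bibitem[Barlow and Proschan(1965)]{BP}
R.~E. Barlow and F.~Proschan. \emph{Mathematical Theory of Reliability}. Wiley, 1965.

\bibitem[Bayraktar et~al.(2014)]{BPY14}
E.~Bayraktar, S.~D. Promislow and V.~R. Young. Purchasing life insurance to reach a bequest goal. \emph{Insurance Math. Econom.}, 58:204--216, 2014.

\bibitem[Bayraktar et~al.(2015)]{BPY15}
E.~Bayraktar, S.~D. Promislow and V.~R. Young. Purchasing term life insurance to reach a bequest goal: time-dependent case. \emph{North Amer. Actuarial J.}, 19:224--236, 2015. Numbering follows arXiv:1503.02237.

\bibitem[Bayraktar et~al.(2016)]{BPY16}
E.~Bayraktar, S.~D. Promislow and V.~R. Young. Purchasing term life insurance to reach a bequest goal while consuming. \emph{SIAM J. Financial Math.}, 7:183--214, 2016.

\bibitem[Bayraktar and Young(2007)]{BY07}
E.~Bayraktar and V.~R. Young. Optimal deferred life annuities to minimize the probability of lifetime ruin. arXiv:math/0703862, 2007.

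\bibitem[Bayraktar and Young(2016)]{BY16}
E.~Bayraktar and V.~R. Young. Optimally investing to reach a bequest goal. \emph{Insurance Math. Econom.}, 70:1--10, 2016.

\bibitem[Browne(1999)]{Browne}
S.~Browne. Reaching goals by a deadline: digital options and continuous-time active portfolio management. \emph{Adv. Appl. Probab.}, 31:551--577, 1999.

\bibitem[Campbell et~al.(2026)]{CCP}
S.~Campbell, A.~Capponi and A.~Parashar. Portfolio choice with competing precautionary and accumulation goals. arXiv:2606.03158, 2026.

\bibitem[Cvitani\'c and Karatzas(1992)]{CK}
J.~Cvitani\'c and I.~Karatzas. Convex duality in constrained portfolio optimization. \emph{Ann. Appl. Probab.}, 2:767--818, 1992.

\bibitem[Krylov(1980)]{Krylov}
N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem[Li and Zhang(2023)]{LZ}
Y.~Li and L.~Zhang. Achieving a given financial goal with optimal deferred term insurance purchasing policy. arXiv:2301.04118, 2023.

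\bibitem[Liang and Young(2020)]{LY}
X.~Liang and V.~R. Young. Reaching a bequest goal with life insurance: ambiguity about the risky asset's drift and mortality's hazard rate. \emph{ASTIN Bull.}, 50:187--221, 2020.

\bibitem[Lieberman(1996)]{Lieberman}
G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem[Merton(1971)]{Merton}
R.~C. Merton. Optimum consumption and portfolio rules in a continuous-time model. \emph{J. Econom. Theory}, 3:373--413, 1971.

\bibitem[Richard(1975)]{Richard}
S.~F. Richard. Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model. \emph{J. Financial Econom.}, 2:187--203, 1975.

\bibitem[Veretennikov(1981)]{Ver}
A.~Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. \emph{Math. USSR Sb.}, 39:387--403, 1981.

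\bibitem[Young(2004)]{Young}
V.~R. Young. Optimal investment strategy to minimize the probability of lifetime ruin. \emph{North Amer. Actuarial J.}, 8(4):106--126, 2004.

\end{thebibliography}
\end{document}
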